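# A Short Proof of Posterior Contraction for Bayesian Survival Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the near-minimax posterior contraction rate stated by Linero, Basak, Li and Sinha for their Modulated BART survival model. The proof uses no tests, sieves or Kullback–Leibler neighborhoods, and it treats fixed and random censoring together. It gives the same rate, including the power of the logarithm, with an exponential bound on the remaining posterior mass. The original statement needs one correction. We prove it at every smoothness level when cutpoints may fall an arbitrarily small fixed distance outside the unit cube. When cutpoints are confined to the cube, we show that it holds for smoothness at most one and is false for large smoothness.

## 1 Introduction

We study how quickly a Bayesian tree ensemble learns a conditional hazard from right-censored data with $P$ predictors. In the version of Modulated BART (MBART) analyzed by Linero, Basak, Li and Sinha (2021, hereafter LBLS), the hazard is $\lambda(t)\,\Phi\{g(t,x)\}$ and $g$ is a sum of soft decision trees. Suppose the true $g_0$ is $\alpha$-Hölder and involves $D$ coordinates. Theorems 1 and 2 of LBLS state that the posterior contracts in Hellinger distance at the rate

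$$\epsilon_n=n^{-\alpha/(2\alpha+D)}(\log n)^{\alpha(D+1)/(2\alpha+D)}+\sqrt{D\log(P+1)/n}. \tag{1}$$

The existing proof is spread over three papers and has four ingredients:

(i) The general theorem of Ghosal et al. (2000), which rests on exponentially powerful tests.

(ii) Comparisons of three divergences with the supremum norm, followed by an $f$-divergence argument for random censoring.

(iii) A sieve with small entropy and nearly full prior mass, imported from Linero and Yang (2018) and Li et al. (2020).

(iv) A lower bound on the prior mass near $g_0$, imported from the same papers.

We replace (i) and (ii) by one application of the Cauchy–Schwarz inequality. The parameter space is cut into cells so small that the likelihood of the whole sample is constant on each, up to a fixed factor. We replace (iii) by a bound on the series $\sum\Pi(\text{cell})^\beta$ for $\beta$ slightly below one, which involves neither the truth nor the rate. We prove (iv) in full. The Dirichlet prior on splitting variables enters only through the Pólya urn formula. The other outside facts in the main proof are the extension theorem for Hölder functions, Cauchy's estimate and Carathéodory's theorem.

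Writing out (iv) exposes a boundary effect. The natural reading of LBLS draws cutpoints from $[0,1]$, and under that reading their theorem is false for large $\alpha$ (Theorem 2). We therefore draw cutpoints from $[-h,1+h]$, where $h>0$ is arbitrary.

### 1.1 Related Methods

Posterior contraction for tree ensembles was established by Ročková and van der Pas (2020) for hard trees and by Linero and Yang (2018) for soft trees. The later analyses of the ordinary posterior for soft trees that we know of retain the sieve construction (Li et al., 2020; Ma, 2026; Schmidt and Wikle, 2026). Linero and Yang (2018) also give an argument without sieves, but it applies to fractional posteriors.

Summing powers of prior masses is an established technique; see Walker (2004), Zhang (2006), Walker et al. (2007) and Xing (2008). Our Lemma 1 is an elementary variant of their bounds and is closest to Proposition 2 of Jiang (2014). Lemmas 3 and 4 are versions of Theorem 2 and Lemma 1 of Linero and Yang (2018), to whom the representation of a product kernel by one tree is due. For kernel mixtures, see also de Jonge and van Zanten (2010). Our proof of Lemma 4 combines the iterated bias correction used by Kruijer et al. (2010) with the Carathéodory discretization of Ghosal and van der Vaart (2001). To our knowledge, the series bound for this prior (Lemma 2) and the counterexample in Theorem 2 are new.

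### 1.2 Outline of the Paper

Section 2 sets up the model, Section 3 states the results, and Section 4 discusses them. Appendices A and B contain the whole proof of the contraction theorem. Appendix C treats the case $h=0$ and is not needed for that proof.

## 2 Survival Models Using Soft Tree Ensembles

We observe iid triples $\mathcal D_n=\{(Y_i,\delta_i,X_i):i\le n\}$, where $Y_i=\min(T_i,C_i)$, $\delta_i=1(T_i\le C_i)$ and $X_i\in[0,1]^P$. Put $p=P+1\ge2$ and $z=(t,x)\in[0,1]^p$.

### 2.1 Review of Soft Decision Trees

Each branch $b$ of a binary tree carries a label $j_b\in\{1,\dots,p\}$, a cutpoint $c_b$ and a gate $\psi_b(z)=\psi\{\omega(z_{j_b}-c_b)\}$. Here $\psi$ is a distribution function and $\omega=1/\tau$ is the inverse bandwidth. The weight $w_\ell(z)$ of a leaf $\ell$ is the product, along the path to $\ell$, of $\psi_b$ at left turns and $1-\psi_b$ at right turns. An ensemble of $M\ge1$ trees is the function

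$$g(z)=\sum_{m=1}^M\sum_\ell\mu_{m\ell}\,w_{m\ell}(z).$$

Under the prior $\Pi$, the variables $M$ and $\omega$ and a probability vector $s$ are independent. Tree shapes are iid from the branching process of Chipman et al. (1998), truncated in depth. Given these, the labels are iid from $s$ and the leaf values are iid. The root of each tree is assigned the box $I^p$, where $I=[-h,1+h]$ and $h\ge0$ is fixed. The cutpoint $c_b$ is uniform on the $j_b$th side of the box of $b$, and it divides that box between the two children.

### 2.2 The Modulated Likelihood

Let $H_g(y\mid x)=\int_0^y\lambda(t)\,\Phi\{g(t,x)\}\,dt$, with $\lambda$ fixed. Under independent censoring, one observation has density

$$q_g(y,\delta,x)=\Phi\{g(y,x)\}^{\delta}\,e^{-H_g(y\mid x)} \tag{2}$$

with respect to a measure $\nu$ that does not involve $g$. On $\{\delta=0\}$, $\nu$ is the law of $(C_i,X_i)$. On $\{\delta=1\}$, it is $\lambda(y)\Pr(C_i\ge y\mid x)\,dy\,F_X(dx)$, where $F_X$ is the law of $X_i$. We measure error by

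$$\mathcal H^2(g_0,g)=\int(\sqrt{q_{g_0}}-\sqrt{q_g})^2\,d\nu .$$

This is the distance $\mathcal H_q$ of LBLS. When the censoring time is constant, it is their distance $\mathcal H$.

## 3 Theoretical Results

We use the conditions of LBLS, in the following form.

**Condition R (censoring)** Given $X_i$, the times $T_i$ and $C_i$ are independent. There is a constant $C\le1$ with $C_i\le C$, and $\Lambda=\int_0^C\lambda(t)\,dt$ is finite.

**Condition H (on the truth)** The true hazard is $\lambda\,\Phi(g_0)$. The function $g_0$ lies in a fixed ball of the Hölder space $C^\alpha([0,1]^p)$ and depends on $D\ge1$ coordinates.

**Condition P (on $\Pi$)** The following hold, with all constants positive.

(P1) $\Pi(M=m)=C_{M1}\exp(-C_{M2}\,m\log m)$.

(P2) For large $u$, $\Pi(\omega\ge u)\le C_{\tau3}\exp(-u^{C_{\tau4}})$, and the density of $\omega$ at $u$ is at least $C_{\tau5}e^{-C_{\tau6}u}$.

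(P3) $s\sim\text{Dirichlet}(a_P,\dots,a_P)$, where $a_P=a/P^\xi$ and $\xi>1$.

(P4) The leaf density at $u$ is at least $C_{\mu1}e^{-C_{\mu2}|u|}$, and $\Pi(|\mu_{m\ell}|\ge u)\le C_{\mu3}\exp(-u^{C_{\mu4}})$ for $u\ge0$.

(P5) Tree depth is at most $d_0$, and each of the depths $0,\dots,2D$ has positive probability. For the branching process, this gives positive probability to the complete tree of depth $2D$.

(P6) The derivative $\psi'$ is bounded. The function $\rho=\psi(1-\psi)$ has positive integral and finite moments of all orders, and it extends to a bounded analytic function on a strip $|\Im u|\le U$.

**Condition L (on $\Phi$)** The link is a strictly increasing distribution function with $(\log\Phi)'\le\mathcal K$.

*Remark 1.* We have written out three things on which the proof of LBLS relies. First, their Lemma 1 needs $\Lambda<\infty$. Second, they state the Hölder condition for $\Phi(g_0)$ and use it for $g_0$ (their Section 4.1 and Appendix C). Since they keep $\Phi(g_0)$ away from 0 and 1, the two forms agree for smooth links with positive density, such as the logistic and Student links. Third, boundedness on the strip is part of Assumption G of Linero and Yang (2018), whose results they invoke, and it holds for their logistic gate. We do not need their tail bound for large $\tau$ or the symmetry of $\Phi$.

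### 3.1 Fixed and Random Censoring

Write $E_0$ for expectation under the true distribution.

**Theorem 1.** *Let $h>0$ and assume Conditions R, H, P and L. There are constants $K$ and $n_0$, not depending on $P$, such that for $n\ge n_0$ and $\epsilon_n$ as in (1),*

$$E_0\,\Pi\{\mathcal H(g_0,g)>K\epsilon_n\mid\mathcal D_n\}\le e^{-n\epsilon_n^2}.$$

Since $n\epsilon_n^2\to\infty$, this posterior probability tends to zero in probability. That is the conclusion of Theorem 2 of LBLS, and the case $C_i\equiv C$ is the conclusion of their Theorem 1. (Their displays print $\le K\epsilon_n$; their Section S.3 has the intended direction.)

### 3.2 Cutpoints Confined to the Unit Cube

The hypothesis $h>0$ cannot be dropped.

**Theorem 2.** *Let $h=0$.*

*(a) If $\alpha\le1$, the conclusion of Theorem 1 holds under Conditions R, H, P and L.*

*(b) There is a model with the logistic gate, fixed censoring and $P=D=1$ which satisfies all the conditions of LBLS for every $\alpha$, and there is a $\sigma>0$, such that $\Pi\{\mathcal H(g_0,g)>n^{-1/2+\sigma}\mid\mathcal D_n\}$ does not tend to zero in probability. In particular, the rate (1) fails for all large $\alpha$.*

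## 4 Discussion

The proof of Theorem 1 uses the survival model only through the fact that $\log q_g$ is Lipschitz in $g$ for the supremum norm. It therefore applies to any iid model with that property. The proof also shows the role of the assumption $\xi>1$: it leaves room for an exponent $\beta<1$ with $\beta\xi\ge1$.

Taking $h>0$ amounts to scaling the data into the interior of the range of the cutpoints. For $h=0$, we have not determined the largest $\alpha$ at which (1) holds.

## A Proof of Theorem 1

Constants $A,A_1,A_2,\dots$, and those implied by $\lesssim$, may depend on $h$ and on the fixed quantities in the conditions, but not on $n$ or $P$. An unnumbered $A$ may change from line to line. Put

$$\tau_n=\{(\log n)^{D+1}/n\}^{1/(2\alpha+D)}.$$

Then $\tau_n^\alpha$ is the first term of (1), and

$$\tau_n^{-D}(\log n)^{D+1}=n\tau_n^{2\alpha}\le n\epsilon_n^2,\qquad\log p\le n\epsilon_n^2. \tag{3}$$

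By Condition L, both $\log\Phi$ and $\Phi$ are $\mathcal K$-Lipschitz. With $\kappa=\mathcal K(1+\Lambda)$, formula (2) therefore gives

$$|\log q_g-\log q_{g'}|\le\kappa\|g-g'\|_\infty. \tag{4}$$

Call a countable measurable partition $\mathcal G$ of the parameter space *fine* if $\|g-g'\|_\infty\le1/n$ whenever $g$ and $g'$ come from the same cell. Appendix B proves three lemmas.

**Lemma 1.** *If $\mathcal G$ is fine, $1/2\le\beta<1$, $0<\eta\le1/\kappa$ and $\zeta>0$, then*

$$\big[E_0\Pi\{\mathcal H(g_0,g)>\zeta\mid\mathcal D_n\}\big]^2\le\frac{\sum_{G\in\mathcal G}\Pi(G)^\beta}{\Pi(\|g-g_0\|_\infty\le\eta)}\,\exp\{\kappa+4\kappa^2n\eta^2-(1-\beta)n\zeta^2\}.$$

**Lemma 2.** *For each $\sigma>0$ there are $\beta\in[1/2,1)$ and $A$ such that, for every $n\ge2$, some fine partition satisfies $\sum_G\Pi(G)^\beta\le p\exp(An^\sigma)$.*

**Lemma 3.** *If $h>0$, then $\Pi(\|g-g_0\|_\infty\le A\tau_n^\alpha)\ge\exp(-An\epsilon_n^2)$ for some $A$ and all large $n$.*

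*Proof of Theorem 1.* Take $\sigma=D/(2\alpha+D)$ in Lemma 2, so that $n^\sigma\le n\epsilon_n^2$ for $n\ge3$. Apply Lemma 1 with $\zeta=K\epsilon_n$ and with $\eta$ equal to the radius in Lemma 3, which tends to zero. By (3), the resulting bound is at most $\exp[\{A-(1-\beta)K^2\}n\epsilon_n^2]$. Choose $K$ so that $(1-\beta)K^2\ge A+2$. □

## B Proofs of the Lemmas

We use two properties of the ensemble. First, consider two ensembles with the same $M$, shapes and labels, and with cutpoints in $I$. Suppose their inverse bandwidths and leaf values are at most $r\ge1$ in absolute value, and corresponding real parameters differ by at most $\eta$. Corresponding gates then differ by at most $\|\psi'\|_\infty(|I|+r)\eta$. Each tree has at most $L=2^{d_0}$ leaves, and each weight has at most $d_0$ factors, all in $[0,1]$. Hence

$$\|g-g'\|_\infty\le A_0Mr^2\eta. \tag{5}$$

Second, after $s$ is integrated out, the labels of any given list of branches follow the Pólya urn

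$$\Pi(j_{i+1}=j\mid j_1,\dots,j_i)=\frac{a_P+\#\{l\le i:j_l=j\}}{p\,a_P+i}. \tag{6}$$

### B.1 Proof of Lemma 1

Write $q_0=q_{g_0}$ and $\mathcal L(g)=\prod_i(q_g/q_0)(Y_i,\delta_i,X_i)$. Let $F=\{\mathcal H(g_0,g)>\zeta\}$, $N=\int_F\mathcal L\,d\Pi$ and $Z=\int\mathcal L\,d\Pi$. The posterior probability $N/Z$ is at most one, so it is at most $(N/Z)^{\beta/2}$. By Cauchy–Schwarz,

$$\{E_0(N/Z)\}^2\le E_0N^\beta\cdot E_0Z^{-\beta}.$$

*The numerator.* The weighted AM–GM inequality gives $y^\beta\le(2\beta-1)y+2(1-\beta)\sqrt y$. Taking $y=q_g/q_0$ shows that $E_0(q_g/q_0)^\beta\le1-(1-\beta)\mathcal H^2(g_0,g)$. In each cell $G$ that meets $F$, pick $g_G\in G\cap F$. By (4), $\mathcal L\le e^\kappa\mathcal L(g_G)$ on $G$. Summing over these cells and using the subadditivity of $y\mapsto y^\beta$,

$$E_0N^\beta\le e^\kappa\sum_G\Pi(G)^\beta E_0\mathcal L(g_G)^\beta\le e^{\kappa-(1-\beta)n\zeta^2}\sum_G\Pi(G)^\beta .$$

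*The denominator.* On $B=\{\|g-g_0\|_\infty\le\eta\}$, (4) gives

$$E_0(q_0/q_g)=1+\int(q_0/q_g-1)^2q_g\,d\nu\le1+4\kappa^2\eta^2.$$

Jensen's inequality gives $Z^{-1}\le\Pi(B)^{-2}\int_B\mathcal L^{-1}d\Pi$, so $E_0Z^{-1}\le e^{4\kappa^2n\eta^2}/\Pi(B)$. This bound is at least one, so it also bounds $E_0Z^{-\beta}\le(E_0Z^{-1})^\beta$. □

### B.2 Proof of Lemma 2

Put $\gamma=1-\beta$. We take $\gamma\le1/2$ small enough to meet finitely many requirements below, none of which involves $n$ or $P$. We use the elementary inequalities

$$\sum_{i=1}^ky_i^\beta\le k^\gamma\Big(\sum_{i=1}^ky_i\Big)^\beta,\qquad y^M\le M^Me^y\qquad(y,y_i\ge0). \tag{7}$$

Given $M$, draw $k=LM$ labels $\mathbf j=(j_1,\dots,j_k)$ and $k$ leaf values. Let the trees use them in a fixed order and ignore the surplus. This does not change the law of $g$. Let $r$ be the least positive integer bounding $\omega$ and the absolute values of these $k$ leaf values. Then $\mathbf j$ and $r$ are independent given $M$.

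Partition first by $(M,\mathbf j,r)$, then by the tree shapes, and then by locating each real parameter in a grid of mesh $1/(A_0nMr^2)$. By (5), this partition is fine. There are at most $A^M$ choices of shapes and at most $2k+1$ real parameters, so each $(M,\mathbf j,r)$ gives at most $(nMr)^{A_1M}$ cells. By (7),

$$\sum_G\Pi(G)^\beta\le\sum_M\Pi(M)^\beta(nM)^{\gamma A_1M}\Big\{\sum_{\mathbf j}\Pi(\mathbf j\mid M)^\beta\Big\}\Big\{\sum_r\Pi(r\mid M)^\beta r^{\gamma A_1M}\Big\}. \tag{8}$$

*The sum over labels.* We sum the $\beta$th powers of (6) one draw at a time. The first draw contributes at most $p$. At each later draw, the labels already seen contribute at most $k^\gamma$, by (7). The unseen labels contribute at most $p\,a_P^\beta$, which is at most $2a^\beta$ once $\beta\xi\ge1$. The sum is therefore at most

$$p\,(k^\gamma+2a^\beta)^k\le p\,A^MM^{\gamma LM}.$$

*The sum over $r$.* By (P2), (P4) and a union bound, $\Pi(r\mid M)\le AMe^{-r^c}$ for some $c\in(0,1]$. By (7) with $y=r^c$, we have $r^{\gamma A_1M}\le(M^Me^{r^c})^{\gamma A_1/c}$. Once $\gamma A_1/c\le1/4$, the sum is at most

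$$AM\cdot M^{\gamma A_1M/c}\sum_re^{-r^c/4}\le A^MM^{\gamma A_1M/c}.$$

*The sum over $M$.* Put $u=C_{M2}/2$. Require that $\beta C_{M2}-\gamma(A_1+L+A_1/c)\ge u$ and $\gamma A_1\le u\sigma$. By (P1), and by (7) with $y=2A_2n^\sigma$, the $M$th term of (8) is at most

$$p\,(A_2n^\sigma/M)^{uM}\le p\,2^{-uM}\exp(2uA_2n^\sigma).$$

Summing the geometric series finishes the proof. □

### B.3 Approximation by Kernels

For $c\in\mathbb R^D$, let $k_c(z)=\prod_{i=1}^D\rho\{(z_i-c_i)/\tau\}$. Let $Q=[-h/2,1+h/2]^D$.

**Lemma 4.** *Let $h>0$, $0<\tau\le1$ and $n\ge2$, and let $f$ lie in a fixed ball of $C^\alpha([0,1]^D)$. There are $J\lesssim(\tau^{-1}\log n)^D$ points $c_m\in Q$ and coefficients $v_m$ such that*

$$\sum_{m=1}^J|v_m|\lesssim\tau^{-D},\qquad\sup_{[0,1]^D}\Big|f-\sum_{m=1}^Jv_mk_{c_m}\Big|\lesssim\tau^\alpha+\tau^{-D}/n.$$

*Proof.* Extend $f$ to $\mathbb R^D$, increasing its Hölder norm by at most a constant factor (Stein, 1970, Chapter VI). Let $W$ have iid coordinates with density $\rho/\bar\rho$, where $\bar\rho=\int\rho$, and define $\mathsf Sf(z)=Ef(z-\tau W)$. Put $r=\lceil\alpha\rceil$ and $w=\sum_{i=0}^{r-1}(1-\mathsf S)^if$. Then $\|w\|_\infty\le2^r\|f\|_\infty$ and

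$$f-\mathsf Sw=(1-\mathsf S)^rf=E\,\Delta_{\tau W_1}\cdots\Delta_{\tau W_r}f,$$

where $\Delta_uf=f-f(\cdot-u)$ and the $W_i$ are independent copies of $W$. Writing the first $r-1$ differences as integrals of derivatives gives

$$|\Delta_{u_1}\cdots\Delta_{u_r}f|\lesssim|u_1|\cdots|u_{r-1}|\,|u_r|^{\alpha-r+1}.$$

Thus $\|f-\mathsf Sw\|_\infty\lesssim\tau^\alpha$. Markov's inequality gives $\Pr(\tau|W|>h/2)\lesssim\tau^\alpha$, so we may restrict the integral defining $\mathsf Sw$ to $Q$:

$$\sup_{z\in[0,1]^D}\Big|f(z)-(\bar\rho\tau)^{-D}\int_Qw(c)\,k_c(z)\,dc\Big|\lesssim\tau^\alpha. \tag{9}$$

It remains to discretize this integral. By (P6) and Cauchy's estimate, $|\rho^{(i)}|/i!\le AU^{-i}$ on $\mathbb R$ for all $i$. Cut $[0,1]$ into $\lceil1/(U\tau)\rceil$ equal intervals. On each interval, replace each factor of $k_c$ by the first $\lceil\log_2n\rceil$ terms of its Taylor series at the midpoint. The resulting function $\tilde k_c$ depends continuously on $c$ and satisfies $|k_c-\tilde k_c|\lesssim1/n$ on $[0,1]^D$. All the $\tilde k_c$ lie in one space of piecewise polynomials, of dimension $d\lesssim(\tau^{-1}\log n)^D$.

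Let $V=(\bar\rho\tau)^{-D}\int_Q|w|\lesssim\tau^{-D}$. The function $(\bar\rho\tau)^{-D}\int_Qw(c)\tilde k_c\,dc$ lies in the convex hull of the compact set $\{\pm V\tilde k_c:c\in Q\}$. By Carathéodory's theorem, it is a convex combination of $J=d+1$ points of that set. So it equals $\sum_{m\le J}v_m\tilde k_{c_m}$ with $\sum|v_m|\le V$. Replacing $\tilde k$ by $k$ in both the integral and the sum costs at most $AV/n$. Together with (9), this proves the lemma. □

### B.4 Proof of Lemma 3

Apply Lemma 4 with $\tau=\tau_n$ to $g_0$, viewed as a function of its $D$ relevant coordinates. By (3), the function $g^*=\sum_mv_mk_{c_m}$ satisfies

$$\|g^*-g_0\|_\infty\lesssim\tau_n^\alpha,\qquad J\log n+\sum_m|v_m|+\tau_n^{-1}\lesssim n\tau_n^{2\alpha}=o(n). \tag{10}$$

Each term $v_mk_{c_m}$ is a single soft tree with $\omega=1/\tau_n$. To see this, take the complete tree of depth $2D$ and the path that turns alternately left and right. Let branches $2i-1$ and $2i$ of the path split the $i$th relevant coordinate at $c_{mi}$. Give the leaf at the end of the path the value $v_m$, and give all other leaves the value zero. The splitting rules off the path have no effect.

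Put $\eta=n^{-4}$ and impose the following requirements in turn. The *cost* of each is minus the logarithm of its conditional prior probability.

1. There are $J$ trees, all complete of depth $2D$. By (P1) and (P5), the cost is $\lesssim J\log n$.

2. The $2DJ$ labels on the paths are as above. In (6), every denominator is at most $2a+2DJ$. Every numerator is at least one, except for $D$ that equal $a_P$. The cost is $\lesssim J\log n+\log p$.

3. The cutpoints on the paths are within $2\eta$ of their targets. The first cutpoint of each pair is uniform on $I$, and we ask it to be within $\eta$ of its target. The second is uniform on a subinterval of $I$ that has the first as an endpoint and has length at least $h/2-\eta\ge\eta$. We ask it to be within $\eta$ of the first. Each event has probability at least $\eta/|I|$, so the cost is $\lesssim J\log n$.

4. All $4^DJ$ leaf values, and $\omega$, are within $\eta$ of their targets. By (P4) and (P2), the cost is $\lesssim J\log n+\sum|v_m|+\tau_n^{-1}$.

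By (10) and (3), the total cost is $\lesssim n\epsilon_n^2$. When all four requirements hold and $n$ is large, (5) applies with $M\le n$ and $r=n$. It gives $\|g-g^*\|_\infty\lesssim1/n\le\tau_n^\alpha$. □

## C Proof of Theorem 2

### C.1 Part (a)

Only Lemma 3 used $h>0$. Let $f$ be $g_0$ as a function of its relevant coordinates. Put $N=\lceil1/\tau_n\rceil$ and $[u]=N^{-1}\#\{1\le l<N:l/N\le u\}$. By telescoping in each coordinate, the step function $F(u)=f([u_1],\dots,[u_D])$ is a linear combination of the $J=N^D$ products

$$\prod_{i=1}^D1(u_i\ge c_i),\qquad c_i\in\{-\infty,1/N,\dots,1-1/N\},$$

with coefficients bounded by $2^D\|f\|_\infty$.

Let $W$ have iid coordinates with distribution function $\psi$. Then $E|W|<\infty$, because $\min(\psi,1-\psi)\le2\rho$. Since $\alpha\le1$, the function $g^*(z)=EF(z-\tau_nW)$ is within $A\tau_n^\alpha$ of $f$ on $[0,1]^D$. Taking the expectation replaces each indicator by $\psi\{(z_i-c_i)/\tau_n\}$. Thus $g^*$ is a combination of $J$ products of at most $D$ gates on distinct coordinates, and (10) holds.

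Represent each product by the first branches of the leftmost path in a complete tree of depth $2D$. Give its coefficient to all leaves below the node reached, and zero to the other leaves. The count in Section B.4 now applies. At most $D$ distinct labels are prescribed, and each prescribed cutpoint is uniform on $[0,1]$. □

### C.2 Part (b)

Take $P=1$, $C_i\equiv1$, $\lambda\equiv1$, $g_0(t,x)=t$ and any $F_X$. Let $\psi(u)=1/(1+e^{-u})$ and let $\Phi$ be the Cauchy distribution function. Let $\omega-1$ be standard exponential and let the leaf values be standard Laplace. Choose the rest of the prior to satisfy (P1), (P3) and (P5). The conditions of LBLS, and those of Section 3, hold for every $\alpha$.

Put $\Gamma=\omega+\sum|\mu_{m\ell}|\ge1$. By (P1), $\int e^{\Gamma/2}d\Pi\lesssim\sum_M\Pi(M)2^{LM}<\infty$. Hence

$$\Pi(\Gamma\ge u)\lesssim e^{-u/2}. \tag{11}$$

Define $\varphi(\epsilon)=2-\log\Pi\{\mathcal H(g_0,g)\le\epsilon\}$, which is at least 2.

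**Step 1: there is $b>0$ such that $\varphi(\epsilon)\gtrsim\epsilon^{-b}$ for $\epsilon\le1$.** The reason is that $g$ has an imaginary period in $t$ and $g_0$ does not. Fix $x$, and put

$$e(t)=g(t,x)-t,\qquad\eta=\max_{[0,1]}|e|,\qquad G(w)=e(w/\omega).$$

If $|\Im v|<1$ or $\Re v<-1$, then $|1+\exp(\pm v)|\ge1/2$, so $|\psi(v)|\le2$ and $|1-\psi(v)|\le2$. Each gate in $G$ is either constant or of the form $\psi(w-\omega c)$. Here $\omega c\ge0$, because $h=0$. Therefore $G$ is analytic, with $|G|\le A\Gamma$, on the fixed domain

$$\Omega=\{|w|<8\}\cap\big(\{|\Im w|<1\}\cup\{\Re w<-1\}\big).$$

Since $\omega\ge1$, we have $|G|\le\eta$ on $[0,1]$. Since $\psi$ has period $2\pi i$,

$$|G(-2+2\pi i)-G(-2)|=2\pi/\omega\ge2\pi/\Gamma.$$

We apply the two-constants theorem (Ransford, 1995, Section 4.3). It says that an analytic function bounded by $B$ on $\Omega$ and by $\eta\le B$ on $[0,1]$ is bounded at $w$ by $\eta^{\theta(w)}B^{1-\theta(w)}$. Here $\theta(w)\in(0,1)$ is the harmonic measure of $[0,1]$ in the connected domain $\Omega\setminus[0,1]$. Let $\theta$ be the smaller of its values at $-2$ and $-2+2\pi i$. Then $\pi/\Gamma\le\eta^\theta(A\Gamma)^{1-\theta}$, and so

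$$\eta\gtrsim\Gamma^{-2/\theta}. \tag{12}$$

On $[0,1]$ we have $|e'|\lesssim\Gamma^2$. So there is an interval of length $\gtrsim\Gamma^{-2-2/\theta}$ on which $e$ has constant sign and $|e|\gtrsim\Gamma^{-2/\theta}$. The same is true there of $\Phi(g)-\Phi(g_0)$, because $\Phi$ is increasing and $\Phi'$ is bounded below on $[-1,2]$. Put $b=1/(2+4/\theta)$. At one endpoint $t$ of the interval, $|H_g(t\mid x)-H_{g_0}(t\mid x)|\gtrsim\Gamma^{-1/b}$.

Both cumulative hazards lie in $[0,1]$, so the two values of $\Pr(Y_i\ge t\mid x)$ also differ by $\gtrsim\Gamma^{-1/b}$. The Hellinger distance between the conditional laws is at least this difference. The bound holds for every $x$, so $\mathcal H(g_0,g)\gtrsim\Gamma^{-1/b}$. Now (11) gives the claim.

**Step 2: fast contraction would force $\varphi$ to grow more slowly.** We compare prior masses, as in the lower bounds of Castillo (2008). Choose $\sigma>0$ with $4\sigma<b(1/2-\sigma)$, and put $r_n=n^{-1/2+\sigma}$. Suppose that $\Pi(\mathcal H>r_n\mid\mathcal D_n)\to0$ in probability. Then $\varphi$ is finite everywhere. Take $n=2^k$, write $\varphi_k=\varphi(r_n)$, and define $\mathcal L$ and $Z$ as in Section B.1.

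By (11), for a large constant $A_3$ the set

$$B=\{\mathcal H(g_0,g)\le r_{n/2},\ \Gamma\le A_3\varphi_{k-1}\}$$

has prior mass at least $e^{-\varphi_{k-1}}$. On $B$, the ratio $y=q_g/q_0$ satisfies $y\gtrsim1/\varphi_{k-1}$, because $|g|\le\Gamma$ and $\Phi(-\Gamma)\gtrsim1/\Gamma$. With $\gamma=\varphi_{k-1}^{-1/2}\le1$, it follows that $y^{-\gamma}\lesssim1$. Consequently

$$y^{-\gamma}\le1-\gamma(y-1)+A(\sqrt y-1)^2.$$

This follows from the bound on $y^{-\gamma}$ when $y<1/2$, from Taylor's theorem when $1/2\le y\le2$, and from $y\lesssim(\sqrt y-1)^2$ when $y>2$. Hence $E_0y^{-\gamma}\le1+Ar_{n/2}^2$ on $B$, and Jensen's inequality gives $E_0\{Z/\Pi(B)\}^{-\gamma}\le\exp(An^{2\sigma})$.

For large $k$, each of the following three events has probability at least $3/4$. The first two follow from Markov's inequality and the third from the assumed contraction:

$$-\log Z\le\varphi_{k-1}+An^{2\sigma}\sqrt{\varphi_{k-1}},\qquad\int_{\mathcal H\le r_n}\mathcal L\,d\Pi\le4e^{2-\varphi_k},\qquad Z\le2\int_{\mathcal H\le r_n}\mathcal L\,d\Pi .$$

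The three events intersect, so $\varphi_k\le\varphi_{k-1}+A\,2^{2\sigma k}\sqrt{\varphi_{k-1}}$. This implies $\sqrt{\varphi_k}\le\sqrt{\varphi_{k-1}}+A\,2^{2\sigma k}$, and summing gives $\varphi_k\lesssim2^{4\sigma k}$. Step 1 gives $\varphi_k\gtrsim2^{b(1/2-\sigma)k}$, which contradicts the choice of $\sigma$. □

*Remark 2.* Inequalities (11) and (12) do not involve the link. They show that the step of LBLS which fails for $h=0$ and large $\alpha$ is the imported prior mass bound (B1). The approximation lemma behind that bound (Linero and Yang, 2018, Lemma 1) does not assert that its cutpoints lie in $[0,1]$.
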